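# How Many Records Does Random Mixing Expose?

Claude

*Autonomous unpublished manuscript*

***Abstract*—DPMix publishes $T$ noisy averages of $\ell$ records drawn at random from a dataset of size $n$. Without noise it is not differentially private, because some record may be detectable. We ask how many records can be. A record is called exposed if the releases with and without it fail to be $(\varepsilon,\delta)$-indistinguishable. Over all datasets for which one noiseless mixture has entropy at most $H$, we determine the largest exposed fraction, including its leading constant. With $p=\ell/n$ and $\omega=2Tp^2\log(1/\delta)/\varepsilon^2$, it is asymptotic to $\frac{H}{\ell}\frac{\log(Tp/\delta)}{\log(1/p)}$ if $\omega\to0$, and to $\frac{H}{\ell}\frac{2\omega}{\log\omega}$ if $\omega\to\infty$. Privacy therefore has its own optimal mixture degree, at which $\Theta(H\sqrt{T\log n})$ records are exposed in the worst case. For $Tp^2\to\infty$, we also show that repeatedly erasing exposed records multiplies the worst-case count by $(1+o(1))\log\omega$. The main tool is an inequality that turns the entropy of a random sum into exponential tail bounds on what the sum reveals about each summand.**

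## I. Introduction

Lee, Kim, Lee, Suh and Ramchandran [1] proposed DPMix, which synthesizes a dataset by averaging $\ell$ random records and adding Gaussian noise. In their analysis, mixing lowers the sensitivity and the noise provides the privacy. Their noiseless datasets are accordingly listed under $\varepsilon=\infty$.

This is correct in the worst case. If one record equals $1$ and the others equal $0$, then any mixture containing it gives it away. But that dataset exposes a single record. Even an adversary who knows all the other records does not know which of them entered a mixture, so they act as noise. This noise need not resemble a Gaussian, since the records may be distinct and may have any arithmetic structure.

In this work, we ask how many records of an arbitrary dataset are left unprotected by mixing alone. The answer depends on the dataset through the entropy $H$ of one mixture, which is $O(d\log n)$ for $d$ attributes of $O(\log n)$ bits each. We find the largest exposed fraction with its leading constant on both sides of a critical mixture degree, and its order at that degree. For instance, $T=n$ exact averages of degree about $\sqrt{n/\log n}$ protect all but $O(d\sqrt n\log^{3/2}n)$ records of every such dataset.

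Low entropy alone does not explain this. Publishing one random participant of each mixture costs only $\log n$ nats, yet at $T=n$ it exposes every record of a dataset without duplicates. Our results rely on the output being a sum.

### A. Related work

*1) Privacy of mixing with noise:* The analysis of [1] was followed by bounds for Laplace noise [2] and by asymptotic Gaussian privacy bounds [3]. The latter work places the best degree for utility at order $n/\sqrt T$. Per-instance privacy, the notion used here, is due to Wang [4], and Thudi et al. [5] apply it to noisy minibatch updates. These guarantees all rest on the added noise. Mixing with dense Gaussian weights is private by itself when the data matrix has a large least singular value [6], [7], and a fast version is given in [8]. There, the output is exactly Gaussian.

*2) Privacy without noise:* Sampling alone gives a guarantee with $\delta$ about $Tp$ [9], which is vacuous once a record is expected to be used. It also protects records whose values are frequent [10]. Noiseless privacy [11] assumes that the adversary does not know the other records. For secure aggregation, Elkordy et al. [12] bound the mutual information, and Zhang et al. [13] discuss why this does not give differential privacy. We know of no published $(\varepsilon,\delta)$ guarantee for most records of an arbitrary dataset under repeated noiseless mixing.

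*3) Removing outliers:* Carlini et al. [14] observed that deleting vulnerable records makes others vulnerable, which they call the privacy onion effect. Our bound on this effect is an entropic analogue of the outlier removal theorem of Dunagan and Vempala [15], which concerns linear projections.

*4) Techniques:* We borrow the chain rule in random order, familiar from the area theorem of coding theory [16], the projection argument of Stam [17], and the variance bound for partial sums of Dembo, Kagan and Shepp [18]. We also apply Han's inequality [19] after conditioning on a rare event, in the manner of Csiszár [20].

### B. Notation

Let $[n]=\{1,\dots,n\}$, and let $e_a$ be the $a$-th standard basis vector. Logarithms are natural, $h$ is the binary entropy, and $\mathrm{KL}$ is the relative entropy. We write $\mathbb E[X;E]$ for $\mathbb E[X1_E]$, and $\xi_V$ for the restriction of a vector $\xi$ to an index set $V$. A *slice* is the set of binary vectors with a given length and a given number of ones.

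## II. Data publishing algorithm

Let $D=(x_1,\dots,x_n)$, where $x_j\in\mathbb R^d$ holds the features and the label of record $j$. Assume $n\ge3$ and $1\le\ell\le n/2$, and put $p=\ell/n$. Draw $\xi\in\{0,1\}^n$ uniformly among the vectors with $\ell$ ones, and set

$$Z=\sum_{j=1}^n\xi_jx_j .$$

DPMix($\ell$) releases $T$ independent copies of $Z/\ell$, each perturbed by Gaussian noise. We set the noise to zero except in Section III-D. Adding noise is post-processing, so our upper bounds hold at every noise level.

Let $H(D)$ be the Shannon entropy of $Z$. If every entry lies in $\{0,1/Q,\dots,1\}$, then $H(D)\le d\log(\ell Q+1)$.

Let $P$ be the law of $Z$, and let $B_i$ and $A_i$ be its laws given $\xi_i=1$ and $\xi_i=0$. Thus $P=pB_i+(1-p)A_i$, and $A_i$ is the law of $Z$ when record $i$ is deleted from $D$. Record $i$ is *protected* if, for every event $E$,

$$P^{\otimes T}(E)\le e^\varepsilon A_i^{\otimes T}(E)+\delta\quad\text{and}\quad A_i^{\otimes T}(E)\le e^\varepsilon P^{\otimes T}(E)+\delta .$$

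Otherwise it is *exposed*. These are the inequalities of differential privacy for one pair of datasets, so the adversary may know all other records and have unlimited computing power.

In asymptotic statements, $n\to\infty$, $\varepsilon>0$ is fixed, and for some constant $c>0$,

$$n^c\le\ell\le n^{1-c},\qquad n^{-1/c}\le\delta\le n^{-c},\qquad n^c\,\delta/p\le T\le n^{1/c}. \tag{1}$$

The lower bound on $T$ keeps us away from the trivial case $Tp\le\delta$. We write

$$L=\log\frac1\delta,\qquad \lambda=\log\frac{Tp}{\delta},\qquad \omega=\frac{2Tp^2L}{\varepsilon^2}.$$

Under (1), each of $L$, $\lambda$ and $\log(1/p)$ has order $\log n$.

## III. Main Results

We first determine the exposed fraction and then present the inequality behind it. After that, we consider erasing exposed records and extend the guarantee to real-valued data. Full proofs are in the appendix.

### A. The fraction of exposed records

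Let $\rho$ be the largest fraction of exposed records over all datasets of size $n$, in any dimension, with $H(D)\le H$.

**Theorem 1 (Exposed fraction):** Assume (1) and $H/\log n\to\infty$. Define

$$\rho^\star=\begin{cases}\dfrac H\ell\cdot\dfrac{\log(Tp/\delta)}{\log(1/p)}&\text{if }\omega\to0,\\[3mm] \dfrac H\ell\cdot\dfrac{2\omega}{\log\omega}&\text{if }\omega\to\infty.\end{cases}$$

In both cases $\rho\le(1+o(1))\rho^\star$, and $\rho=(1+o(1))\rho^\star$ if $\rho^\star\le1$. If $\omega=\Theta(1)$ and $H\le\ell$, then $\rho=\Theta(H/\ell)$.

The two formulas correspond to two attacks. For small $\omega$, the extremal dataset is a slotted random access code. Each coordinate serves one group of records, and a record is recognized when it is alone in its slot. For large $\omega$, the extremal dataset consists of one-hot labels, and the adversary counts one label over all mixtures. By the upper bound, no other dataset or attack does asymptotically better.

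Since $\omega$ is proportional to $\ell^2$, for fixed $H$ and $T$ the exposed fraction first falls and then rises with $\ell$. Its smallest order is attained at

$$\ell\asymp\frac{n}{\sqrt{T\log n}},\qquad\text{where}\qquad \rho n\asymp H\sqrt{T\log n}.$$

Thus the sweet spot that [1] observed for utility has a counterpart for privacy. Table I gives an example.

TABLE I: The exposed fraction for $T=n$ and $\delta=1/n$, when it is below one.

| Mixture degree | $\rho$, to leading order |
|---|---|
| $\ell=n^\gamma$, $0<\gamma<1/2$ | $\frac{1+\gamma}{1-\gamma}\cdot\frac H\ell$ |
| $\ell\asymp\sqrt{n/\log n}$ | $\Theta\big(H\sqrt{(\log n)/n}\big)$ |
| $\ell=\sqrt n$ | $\frac{4\log n}{\varepsilon^2\log\log n}\cdot\frac{H}{\sqrt n}$ |
| $\ell=n^\gamma$, $1/2<\gamma<1$ | $\frac{4}{(2\gamma-1)\varepsilon^2}\cdot\frac{H\ell}{n}$ |

### B. What one mixture reveals

Let $y_i=B_i(Z)/P(Z)$. The posterior probability that record $i$ took part in the mixture is $py_i$. Put

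$$v_i=\mathbb E_P\!\left[\frac{3(y_i-1)^2}{y_i+2}\right],\qquad g(r)=r-1+e^{-r}.$$

The quantity $v_i$ is close to the variance of $y_i$ when $y_i$ stays near $1$.

**Theorem 2 (Posterior inequality):** For every dataset, there are $\kappa_1,\dots,\kappa_n>0$ with

$$\frac1n\sum_{i=1}^n\kappa_i\le\frac n{n-2}\cdot\frac{H(D)+\log(n+1)}{\ell} \tag{2}$$

such that, for every $i$,

$$\frac{v_i}2\log\Big(1+\frac1{v_i}\Big)\le\kappa_i, \tag{3}$$

$$B_i(y_i\ge e^r)\le ze^{1-z}\quad\text{whenever } r>0 \text{ and } z:=g(r)/\kappa_i\ge1. \tag{4}$$

A direct mutual information argument bounds the average of $\mathbb E_{B_i}\log y_i$ by about $H/\ell$. This gives tails of order $1/r$, which do not survive many releases. Inequality (4) gives exponential tails from the same budget, and (3) gains a logarithm in the variance.

*Proof overview:* Suppose that a genie reveals $\xi$ outside a random pool consisting of record $i$ and a fraction $t$ of the others. Because $Z$ is a sum, the adversary's posterior then depends only on the pool. Now take an event of probability about $e^{-s}$ on which $y_i$ is large. Conditioning on it changes the law inside the pool by only $ts$ nats, so the aided adversary gains information with probability about $e^{-ts}$. Integrating over $t$ charges record $i$ at least $g(r)/(1+s)$. By the chain rule, the average charge is at most about $H/\ell$.

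### C. Erasing exposed records

A data owner might erase the exposed records, but they may have been hiding others. Define a *cascade* to be a sequence of steps, each of which picks a currently exposed record that was not picked before and overwrites it with zero. Let $\bar\rho\,n$ be the length of the longest cascade over all initial datasets with $H(D)\le H$.

**Theorem 3 (Length of a cascade):** Assume (1), $H/\log n\to\infty$, $Tp^2\to\infty$ and $2\omega H\le\ell$. Then

$$\bar\rho=(1+o(1))\frac{2\omega H}{\ell}=(1+o(1))\,\rho\log\omega .$$

Moreover, every dataset with $H(D)\le H$ has a *core* $U\subseteq[n]$, omitting at most $(1+o(1))2\omega Hn/\ell$ records, whose members are all protected whatever values replace the records outside $U$.

The onion effect therefore costs exactly a logarithmic factor in the worst case. The longest cascades already occur in dimension one.

### D. Real-valued data

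Exact sums of generic real numbers identify their summands, so some noise is necessary for such data. Polynomially small noise suffices.

**Corollary 1:** Assume (1). Let $D$ have records in $[0,1]^d$ with $d\le n$, and run DPMix with noise of standard deviation at least $\sigma=n^{-C}$ in each coordinate, for any constant $C$. The exposed fraction is $O(d\log n/\ell)$ if $\omega=O(1)$, and $O\big(d\,\omega\log n/(\ell\log\omega)\big)$ if $\omega\to\infty$.

## IV. Conclusion

We determined how many records random mixing can expose without noise, and how far erasing them can propagate. These guarantees do not make noiseless DPMix differentially private, and we give no efficient way to identify the protected records. They require $\ell$ to be large compared with $H$, so they do not cover the raw image experiments of [1]. The leading constant of $\rho$ for $\omega=\Theta(1)$, and the length of a cascade for bounded $Tp^2$, remain open.

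## Appendix A: Lemmas

For $V\subseteq[n]$, let

$$Y_V=\Big(\sum_{j\in V}\xi_j,\ \sum_{j\in V}\xi_jx_j\Big).$$

Since $Y_V$ is a function of $\xi_V$ that includes its number of ones, $\xi_V$ and $\xi_{[n]\setminus V}$ are independent given $Y_V$. In particular, for $i\notin V$,

$$\xi_i\to Y_{V\cup\{i\}}\to Z \tag{5}$$

is a Markov chain. Let $K_i(V)$ be the relative entropy of the law of $Y_{V\cup\{i\}}$ given $\xi_i=1$ with respect to its unconditional law.

### A. The entropy budget

**Lemma 1:** Let $f(V)=|V|h(p)-H(\xi_V\mid Y_V)$. Then $f(\emptyset)=0$, $f([n])\le H(D)+\log(n+1)$, and for $i\notin V$,

$$f(V\cup\{i\})-f(V)\ge pK_i(V)\ge0 .$$

*Proof:* We have $f([n])=nh(p)-\log\binom n\ell+H(D)$ and $\binom n\ell\ge e^{nh(p)}/(n+1)$. The pairs $(\xi_i,Y_{V\cup\{i\}})$ and $(\xi_i,Y_V)$ determine each other, so

$$H(\xi_{V\cup\{i\}}\mid Y_{V\cup\{i\}})=H(\xi_i\mid Y_{V\cup\{i\}})+H(\xi_V\mid Y_V).$$

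The increment of $f$ is therefore $I(\xi_i;Y_{V\cup\{i\}})$, which is at least $pK_i(V)$. ∎

### B. Random coordinates of a slice

**Lemma 2:** Let $\zeta$ have the uniform law $\mu$ on a slice of length $n-1$. Let $\Pi$ be an independent uniform set of $N\le n-2$ coordinates, and put $t=N/(n-2)$.

(a) For every function $\varphi$, $\ \mathbb E_\Pi\operatorname{Var}\big(\mathbb E[\varphi(\zeta)\mid\zeta_\Pi]\big)\le t\operatorname{Var}\varphi(\zeta)$.

(b) If $\nu$ is the law of $\zeta$ conditioned on an event of probability $(1+s)e^{-s}$, where $s\ge0$, then $\mathbb E_\Pi\mathrm{KL}(\nu_\Pi\|\mu_\Pi)\le ts$.

*Proof:* Both claims are trivial if the slice is a single point.

(a) On a slice of length $k$ with more than one point, the correlation matrix of the coordinates has largest eigenvalue $k/(k-1)$. As the coordinates are binary,

$$\sum_j\operatorname{Var}\mathbb E[\varphi\mid\zeta_j]=\sum_j\frac{\operatorname{Cov}(\varphi,\zeta_j)^2}{\operatorname{Var}\zeta_j}\le\frac k{k-1}\operatorname{Var}\varphi .$$

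Revealing a random coordinate thus removes, in expectation, at most a fraction $1/(k-1)$ of the variance. The other coordinates remain uniform on a slice. After $N$ steps, the remaining fraction is at least $\prod_{j<N}\big(1-\frac1{n-2-j}\big)=1-t$.

(b) Assume $s>0$, and denote the left side by $\Delta_N$. By data processing,

$$\Delta_N\le\mathrm{KL}(\nu\|\mu)=s-\log(1+s).$$

Let $\bar p$ be the fraction of ones. Let $G_N$ and $\gamma_N$ be the relative entropies of $\nu_\Pi$ and $\mu_\Pi$ with respect to $\mathrm{Bern}(\bar p)^{\otimes N}$, averaged over $\Pi$. The density of $\mu_\Pi$ with respect to this product depends only on the number of ones in $\Pi$. For random $\Pi$, that number has the same law under $\nu$ and $\mu$. Hence

$$\Delta_N+\gamma_N=G_N=Nh(\bar p)-\mathbb E_\Pi H(\nu_\Pi).$$

The average entropy of $N$ coordinates is concave in $N$ [19], so $G_N$ is convex, and $G_0=0$.

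Let $\bar p_j=\mathbb E_\mu[\zeta_{j+1}\mid\zeta_1,\dots,\zeta_j]$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and the hypergeometric variance formula give

$$\gamma_{j+1}-\gamma_j\le\frac{\operatorname{Var}\bar p_j}{\bar p(1-\bar p)}=\frac j{(n-2)(n-1-j)} .$$

Interpolate the sequences linearly as functions of $t$. Then

$$\gamma(t)\le\int_0^t\frac u{1-u}\,du=-\log(1-t)-t .$$

At $t_0=s/(1+s)$, this yields $G(t_0)\le s-t_0=st_0$. For $t\le t_0$, convexity gives $\Delta_N\le G(t)\le st$. For $t>t_0$, we have $\Delta_N\le s-\log(1+s)\le s-t_0\le st$. ∎

### C. Leakage within a pool

For $i\in U\subseteq[n]$, let $K_i^U(N)=\mathbb E\,K_i(\Pi\cap U)$, where $\Pi$ is a uniform $N$-subset of $[n]\setminus\{i\}$. This number does not depend on the records outside $U$. For $r>0$ and $a\ge0$, define

$$\Phi_r(a)=\int_0^\infty\big(e^{-a-ue^{-r}}-e^{-u}\big)_+\frac{du}u .$$

It is positive and decreasing in $a$.

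**Lemma 3:** Let $N\le n-2$ and $t=N/(n-2)$.

(a) If $v_i>0$, then $K_i^U(N)\ge\dfrac{v_i}{2(t+v_i)}$.

(b) If $B_i(y_i\ge e^r)=(1+s)e^{-s}$ with $s\ge0$, then $K_i^U(N)\ge\Phi_r(ts)$.

*Proof:* We drop the index $i$ from $A_i$, $B_i$, $y_i$ and $v_i$. For given $\Pi$, put $V=\Pi\cap U$ and $Y=Y_{V\cup\{i\}}$. A subscript $Y$ denotes the corresponding law of $Y$.

(a) Let $M=(B+2P)/3=\alpha B+(1-\alpha)A$, where $\alpha=(1+2p)/3$, and let $\varphi=(B-P)/M$. Then

$$\mathbb E_M\varphi=0,\qquad \mathbb E_M\varphi^2=\mathbb E_B\varphi-\mathbb E_P\varphi=v .$$

By (5), $\psi(Y)=\mathbb E[\varphi(Z)\mid Y]$ is the same function under $A$, $B$ and $P$. The standard inequality $u\log u-u+1\ge\frac{3(u-1)^2}{2(u+2)}$ gives $\sum(B_Y-P_Y)^2/M_Y\le2K_i(V)$. Apply Cauchy–Schwarz to $v=\mathbb E_\Pi\sum\psi\,(B_Y-P_Y)$ to obtain

$$v^2\le2K_i^U(N)\;\mathbb E_\Pi\operatorname{Var}_M\psi .$$

Next, decompose the variance:

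$$\operatorname{Var}_M\psi=\alpha\operatorname{Var}_B\psi+(1-\alpha)\operatorname{Var}_A\psi+\alpha(1-\alpha)\Big(\frac v{1-p}\Big)^2 .$$

Given $\xi_i$, the other coordinates are uniform on a slice, and $Y$ is a function of $\xi_\Pi$. By Lemma 2(a), the first two terms average to at most $t\operatorname{Var}_M\varphi=tv$. The last is at most $v^2$. Hence $v^2\le2K_i^U(N)(tv+v^2)$.

(b) Condition on $\xi_i=1$, and let $W=P_Y(Y)/B_Y(Y)>0$. This is a function of $(\Pi,\xi_\Pi)$, with $\mathbb EW\le1$ and $\mathbb E[-\log W]=K_i^U(N)$. Let $E=\{y\ge e^r\}$. For each $\Pi$, (5) gives

$$\mathbb E_B[W;E]=\sum_{b:\,B_Y(b)>0}P_Y(b)\Pr(E\mid Y=b)\le P(E)\le e^{-r}B(E).$$

Thus $\mathbb E[W\mid E]\le e^{-r}$. By Lemma 2(b), conditioning on $E$ changes the law of $(\Pi,\xi_\Pi)$ by at most $ts$ in relative entropy. The Gibbs variational principle and Jensen's inequality therefore give, for $u>0$,

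$$\mathbb Ee^{-uW}\ge\max\big\{e^{-ts-ue^{-r}},\,e^{-u}\big\}.$$

The claim follows from Frullani's formula $-\log W=\int_0^\infty(e^{-uW}-e^{-u})\,du/u$. ∎

### D. From one mixture to $T$ mixtures

Put $R=1/(p\log^2n)$, and define

$$\beta_i=P(y_i\ge R),\qquad\chi_i=\mathbb E_P[(y_i-1)^2;\,y_i<R].$$

For $\eta>0$, the definitions imply

$$\beta_i\le\frac{B_i(y_i\ge R)}R,\qquad\chi_i\le\Big(1+\frac\eta3\Big)v_i+\mathbb E_{B_i}[y_i;\,1+\eta\le y_i<R]. \tag{6}$$

**Lemma 4:** Assume (1) and fix $\eta\in(0,1)$. For large $n$, every record with $T\beta_i\le\delta/2$ and $\chi_i\le(1-\eta)/\omega$ is protected.

*Proof:* Write $A_i/P=1-X$, where $X=p(y_i-1)/(1-p)$ has mean zero under $P$. Call a mixture good if $y_i<R$. On good mixtures, $|X|\le b:=2/\log^2n$. On bad ones, $0\le X\le1$. Hence a mixture is bad with probability at most $\beta_i$ under either law, and $-\beta_i\le\mathbb E_P[X;\text{good}]\le0$.

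Let $\theta=2L/\varepsilon$, so that $\theta\to\infty$ and $\theta b\to0$. For $a\in\{-\theta,\theta+1\}$, Taylor's theorem gives

$$\mathbb E_P[(1-X)^a;\text{good}]\le1+\theta\beta_i+\frac{\theta(\theta+1)\,p^2\chi_i}{2(1-b)^{\theta+2}(1-p)^2}.$$

The two left sides are the $\theta$-th moments of $P/A_i$ under $P$ and of $A_i/P$ under $A_i$, restricted to good mixtures. Note that $T\theta^2p^2/(2\omega)=L$. By Markov's inequality, the privacy loss of the whole release, in either direction, exceeds $\varepsilon$ with probability at most

$$T\beta_i+\exp\big(-2L+\theta\delta+(1-\eta+o(1))L\big)\le\delta .$$

This implies that the record is protected. ∎

### E. A counting attack

**Lemma 5:** Assume (1) and $\omega\to\infty$, and fix $\eta\in(0,1)$. Let the records be scalars with $0\le x_j\le x_i=1$, and put $S_k=\sum_jx_j^k$. If $pS_2=(1-\eta+o(1))\omega$, $S_1=O(S_2)$ and $S_1=o(n)$, then record $i$ is exposed for large $n$.

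*Proof:* The formulas for sampling without replacement give

$$\mathbb E_PZ-\mathbb E_{A_i}Z=p\,\frac{n-S_1}{n-1}\sim p,\qquad\sigma_P^2=\frac{np(1-p)}{n-1}\Big(S_2-\frac{S_1^2}n\Big)\sim(1-\eta)\omega .$$

Deleting a record changes the centered sum of squares by at most $2$, so the standard deviation under $A_i$ is $(1+O(p))\sigma_P$.

Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [22, Thm. 4]. Since $\sigma_P\to\infty$, the standardized variable $\tilde Z$ satisfies $\mathbb Ee^{|\tilde Z|}=O(1)$ under both laws. Under such a bound, Cramér's theorem in its uniform form [23] states that a standardized sum of $T$ independent copies exceeds $z$ with probability

$$\Psi(z)\big(1+O((1+z^3)/\sqrt T)\big),\qquad 0\le z\le T^{1/6},$$

where $\Psi$ is the standard normal tail. Here $T$ is at least a positive power of $n$, because $\omega\to\infty$.

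Take $z=\sqrt{(2-\eta)L}$, and let $E$ be the event that the total of the $T$ copies of $Z$ exceeds $T\,\mathbb E_PZ+z\sigma_P\sqrt T$. Under $A_i$, the standardized threshold is $(z+u)(1+O(p))$, where

$$u\sim\frac{p\sqrt T}{\sigma_P}\sim\frac{\varepsilon}{\sqrt{2(1-\eta)L}} .$$

Consequently,

$$P^{\otimes T}(E)=\delta^{1-\eta/2+o(1)},\qquad\log\frac{P^{\otimes T}(E)}{A_i^{\otimes T}(E)}=zu+o(1)\to\varepsilon\sqrt{\frac{2-\eta}{2-2\eta}}>\varepsilon .$$

Thus $P^{\otimes T}(E)-e^\varepsilon A_i^{\otimes T}(E)>\delta$ for large $n$. ∎

## Appendix B: Proofs

### A. Proof of Theorem 2

Set

$$\kappa_i=\frac1{n-2}\sum_{N=0}^{n-3}K_i^{[n]}(N).$$

This is positive, since $K_i(\emptyset)=\log(1/p)$. Add the records to the empty set in a uniformly random order. The number $N$ of predecessors of record $i$ is uniform on $\{0,\dots,n-1\}$, and given $N$ they form a uniform subset. Summing the increments in Lemma 1 gives

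$$\frac pn\sum_i\sum_{N=0}^{n-1}K_i^{[n]}(N)\le H(D)+\log(n+1),$$

which proves (2).

Both bounds in Lemma 3 decrease in $t$, so their left Riemann sums are at least their integrals over $[0,1]$. Integrating part (a) gives (3), whose left side is read as zero if $v_i=0$.

For (4), assume that the probability is positive and write it as $(1+s)e^{-s}$. With $w=e^{-r}$, integrating first in $a$ gives

$$\int_0^\infty\Phi_r(a)\,da=\int_0^\infty\big(e^{-uw}-e^{-u}-u(1-w)e^{-u}\big)\frac{du}u=r-(1-w)=g(r).$$

The definition of $\Phi_r$ also gives $\Phi_r(a+s)\le e^{-s}\Phi_r(a)$. For $s>0$, it follows that

$$\kappa_i\ge\frac1s\int_0^s\Phi_r(a)\,da\ge\frac{1-e^{-s}}s\,g(r)\ge\frac{g(r)}{1+s}.$$

For $s=0$, the same conclusion follows from $\Phi_r(0)=r$. Hence $1+s\ge z$. Since $ue^{1-u}$ decreases for $u\ge1$, we obtain (4). ∎

### B. Proof of Theorem 1

Fix $\eta\in(0,1/4)$. The leading constants follow by letting $\eta\to0$ after $n\to\infty$. All estimates are uniform over datasets and records.

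*1) Upper bound for $\omega\to0$:* Let $a=\lambda/\log(1/p)$. It lies between two positive constants, and $p^a=\delta/(Tp)$. Suppose that $\kappa_i\le(1-\eta)/a$. We have $g(r)\ge r-1$ and $ze^{1-z}=O(e^{-(1-\eta/2)z})$, so (4) yields

$$B_i(y_i\ge u)=O\big(u^{-(1+\eta/2)a}\big),\qquad u\ge1 .$$

By (6), $T\beta_i\le\delta\,p^{\eta a/2}(\log n)^{O(1)}=o(\delta)$. On $[1,R]$ we have $u^{1-a}\le\max\{1,p^{a-1}\}$, and $u^{-1-\eta a/2}$ has a bounded integral. Therefore

$$\chi_i\le2+\int_1^RB_i(y_i\ge u)\,du=O\Big(1+\frac\delta{Tp^2}\Big)=o(1/\omega).$$

By Lemma 4, record $i$ is protected. By (2) and Markov's inequality, the remaining records form a fraction at most $(1+o(1))\rho^\star/(1-\eta)$.

*2) Upper bound for $\omega\to\infty$:* Let

$$v'=\frac{1-2\eta}\omega,\qquad\kappa'=\frac{v'}2\log\Big(1+\frac1{v'}\Big)\to0,$$

and suppose that $\kappa_i\le\kappa'$. The left side of (3) increases with $v_i$, so $v_i\le v'$. Since $g(r)/r$ is increasing, (4) gives a constant $c_\eta>0$ with

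$$B_i(y_i\ge u)\le2u^{-c_\eta/\kappa'},\qquad u\ge1+\eta .$$

By (6),

$$\beta_i\le2R^{-c_\eta/\kappa'},\qquad\chi_i\le(1+\eta/3)v'+e^{-\Omega(1/\kappa')}. \tag{7}$$

The first bound decays faster than any power of $n$. The last term of the second is $o(\kappa'^2)=o(1/\omega)$. By Lemma 4, record $i$ is protected. The remaining fraction is at most

$$(1+o(1))\frac H{\ell\kappa'}=(1+o(1))\frac{\rho^\star}{1-2\eta}.$$

*3) Upper bound for $\omega=O(1)$:* Take $v'$ to be a sufficiently small constant. Then (7) again verifies the conditions of Lemma 4, so $\rho=O(H/\ell)$.

These three bounds also hold without the assumption $H/\log n\to\infty$, with $H+\log(n+1)$ in place of $H$.

*4) Lower bound for $\omega=O(1)$:* Let

$$m=\Big\lfloor\frac{(1-\eta)\lambda}p\Big\rfloor,\qquad d=\Big\lfloor\frac H{\log(e(1+2pm^2))}\Big\rfloor\sim\frac H{\log(1/p)} .$$

Take the records $(m+j)e_k$ for $j\in[m]$ and $k\in[d]$, and fill the dataset with zeros. The nonzero records form a fraction

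$$\frac{dm}n\sim(1-\eta)\frac{H\lambda}{\ell\log(1/p)} .$$

For $\omega\to0$, this is below one because $\rho^\star\le1$. For $\omega=\Theta(1)$, we first replace $H$ by a small constant multiple of itself.

Each coordinate of $Z$ is a nonnegative integer with mean at most $2pm^2$. Its entropy is at most $\log(e(1+2pm^2))$, by comparison with the geometric law [21]. Thus $H(D)\le H$.

Two or more records of group $k$ sum to more than $2m$. Hence coordinate $k$ equals $m+j$ exactly when $(m+j)e_k$ is the only selected record of its group. This is impossible after that record is deleted. Before deletion, its probability is at least

$$\pi=p\Big(1-\frac m{n-\ell}\Big)^\ell=p\,e^{-(1-\eta+o(1))\lambda}.$$

Since $T\pi/\delta\to\infty$, it occurs in some mixture with probability at least $\frac12\min\{1,T\pi\}>\delta$. All $dm$ nonzero records are therefore exposed.

*5) Lower bound for $\omega\to\infty$:* Let

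$$m=\Big\lfloor\frac{(1-\eta)\omega}p\Big\rfloor,\qquad d=\Big\lfloor\frac{2H}{\log(2\pi e(\omega+1/12))}\Big\rfloor\sim\frac{2H}{\log\omega},$$

where $\pi$ now has its usual meaning. Take $m$ copies of each of $e_1,\dots,e_d$, and fill the dataset with zeros. Then $dm/n\sim(1-\eta)\rho^\star$.

Each coordinate of $Z$ is an integer with variance at most $\omega$, so its entropy is at most $\frac12\log(2\pi e(\omega+1/12))$ [21]. Thus $H(D)\le H$. Since $d\to\infty$, we have $m=o(n)$. Lemma 5, applied to one coordinate with $S_1=S_2=m$, shows that every nonzero record is exposed. ∎

### C. Proof of Theorem 3

The assumptions give $\omega/\log n\to\infty$ and $\omega\le n$. Fix $\eta\in(0,1/4)$.

*1) The core:* Choose $N$ with $t=N/(n-2)\sim(\omega\log n)^{-1/2}$. Put

$$v'=\frac{1-2\eta}\omega,\qquad\tau=\frac{v'}{2(t+v')}\sim\frac{v'}{2t}\to0 .$$

Start from $U=[n]$. As long as some $i\in U$ has $K_i^U(N)>\tau$, remove it from $U$.

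To count the removals, let $F(U)=\mathbb Ef(\Pi'\cap U)$, where $\Pi'$ is a uniform $(N+1)$-subset of $[n]$. By Lemma 1, $0\le F\le H+\log(n+1)$, and each removal lowers $F$ by at least $\frac{N+1}n\,p\tau\sim pv'/2$. The fraction removed is therefore at most

$$(1+o(1))\frac{2\omega H}{(1-2\eta)\ell}.$$

Now take $i$ in the final set $U$, and any dataset that agrees with $D$ on $U$. For this dataset we still have $K_i^U(N)\le\tau$. Lemma 3(a) gives $v_i\le v'$.

Let $r=\log(1+\eta)$. For large $n$ we have $\tau<\Phi_r(1)$, so Lemma 3(b) gives

$$B_i(y_i\ge1+\eta)\le(1+1/t)e^{-1/t}.$$

This decays faster than any power of $n$, since $t\log n\to0$. By (6) and Lemma 4, record $i$ is protected. Thus $U$ is a core. By induction on the steps, no cascade ever picks a member of $U$.

*2) A long cascade:* Let

$$a=\frac p{2(1-\eta)\omega},\qquad J=\Big\lfloor\frac{H-\log(2\ell)}a\Big\rfloor,$$

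so that $J/n\sim(1-\eta)2\omega H/\ell$. Take the scalar records $x_j=\lfloor e^{ja}\rfloor$ for $j\le J$, and zeros otherwise. Then $Z$ takes at most $\ell e^{Ja}+1\le e^H$ values, so $H(D)\le H$.

Erase the records $J,J-1,\dots$ in turn. Suppose that the largest remaining index is $i\ge(2\log n)/a$. After division by $x_i$, record $j\le i$ equals $e^{-(i-j)a}+O(n^{-2})$. Uniformly in $i$, this gives

$$S_1\sim\frac1a,\qquad pS_2\sim\frac p{2a}=(1-\eta)\omega .$$

Also $1/a=o(n)$, because $J\le n$ and $Ja\to\infty$. By Lemma 5, record $i$ is exposed. The cascade thus lasts at least $J-(2\log n)/a=(1-o(1))J$ steps.

Letting $\eta\to0$ in both parts, and comparing with Theorem 1, completes the proof. ∎

### D. Proof of Corollary 1

Round every entry to the nearest multiple of $1/Q$, where $Q=\lceil e^\varepsilon\sqrt{Td}/(\sigma\delta)\rceil$. For fixed selections, rounding moves the vector of $T$ averages by at most $\sqrt{Td}/(2Q)$ in Euclidean norm. The noisy releases from the original and rounded data therefore differ in total variation by at most

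$$\frac{\sqrt{Td}}{2\sqrt{2\pi}\,Q\sigma}\le\frac{\delta e^{-\varepsilon}}5 .$$

The same bound holds after any one record is deleted. Hence a record that is protected at level $(\varepsilon,\delta/2)$ in the rounded dataset is protected at level $(\varepsilon,\delta)$ in the noisy release from $D$.

A mixture of the rounded dataset has entropy at most $d\log(\ell Q+1)=O(d\log n)$. Parts 2) and 3) of the proof of Theorem 1 now give the claim. ∎
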